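# Online Hard Thresholding Can Forget Its Signal: How Much Overparametrization Prevents It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hard thresholding keeps exact summary statistics of all past data. Yang and Sun (2026) proved that it converges globally when the projection level $s$ exceeds $\kappa^2s^*$, where $s^*$ is the true sparsity or rank and $\kappa$ is the sparse condition number. We determine how badly it can behave below this level. On a fixed noiseless loss, hard thresholding increases the squared error by a factor of at most $\kappa$. Online, under the same curvature assumption, the worst-case factor is $\{s/(s-s^*)\}^{(1+o(1))\kappa^2}$ for large $\kappa$ and $s-s^*$, whenever this quantity diverges. The upper bound is nonasymptotic and holds for every $s>s^*$. For the lower bound, we construct Gaussian covariates with a slowly drifting covariance, on which the algorithm starts very close to the truth and permanently discards every true feature. Matching bounds hold for low-rank matrix sensing. Overparametrization of order $\kappa^2$ is therefore needed even to preserve an accurate warm start.

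## 1 Introduction

Streaming regression is often carried out by warm starts: when an observation arrives, the loss is updated and the previous estimate is refined by a few cheap steps. For coefficients of small cardinality or rank, Yang and Sun (2026) study online hard thresholding (OHT),

$$
\Theta_{t,k+1}=\Pi_s\big(\Theta_{t,k}-\eta\nabla\mathcal L_t(\Theta_{t,k})\big),\quad 0\le k<K,\qquad \Theta_t=\Theta_{t,K}=\Theta_{t+1,0}. \tag{1}
$$

Here $\mathcal L_t$ is the average squared loss over all data up to round $t$, and $\Pi_s$ keeps the $s$ largest entries or singular values. With sparse convexity and smoothness parameters $\alpha$ and $L$, they prove geometric convergence up to statistical error if $\eta\le 1/L$ and $s>s^*/(\eta\alpha)^2$. At $\eta=1/L$, this reads $s>\kappa^2s^*$.

Their experiments succeed with much smaller $s$, and they suggest that the dependence on $\kappa$ might be improved. Two observations make small $s$ look at least safe.

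1. **Each step is a descent step.** Their descent lemma holds for every $s$. On a fixed noiseless loss, it keeps the squared error below $\kappa$ times its initial value.
2. **No information is discarded.** Every past observation remains in $\mathcal L_t$.

This leads to the following question:

> *If $s$ is too small to guarantee convergence, how much of an accurate warm start can OHT lose?*

We show that it can lose everything, and we find the sharp exponent. Informally, for $\eta=1/L$ and noiseless labels,

$$
\sup_{\text{instances}}\ \sup_{t}\ \frac{\|\Theta_t-\Theta^*\|^2}{\|\Theta_0-\Theta^*\|^2}=\Big(\frac{s}{s-s^*}\Big)^{(1+o(1))\kappa^2}. \tag{2}
$$

For $s^*$ sufficiently large relative to $\kappa$, our bounds give the following picture.

| Projection level | Fixed loss | Online, worst case |
|---|---|---|
| $s=s^*+1$ | at most $\kappa$ | $(s^*)^{(1+o(1))\kappa^2}$ |
| $s=2s^*$ | at most $\kappa$ | $2^{(1+o(1))\kappa^2}$ |
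| $s=\kappa s^*$ | at most $\kappa$ | $e^{(1+o(1))\kappa}$ |

The lower bound holds for every $K$, so more computation per round does not repair it. It satisfies the curvature assumption of Yang and Sun in every round, and even in all directions. Its covariates are independent but not identically distributed. Their model is stated for i.i.d. data, but their convergence proof does not use identical distributions.

### 1.1 Related Work

Jain et al. (2014) showed that offline hard thresholding tolerates any condition number when $s\gtrsim\kappa^2s^*$. The closest lower bounds are those of Liu and Barber (2020) and Axiotis and Sviridenko (2022), who exhibit objectives on which the method stalls unless $s\gtrsim\kappa^2s^*$. Both papers also give modified methods that need only $s\gtrsim\kappa s^*$. Lin et al. (2026) show, under a small-set expansion hypothesis, that no polynomial-time method for sparse least squares improves this exponent. These results concern a single objective, for which growth as in (2) is impossible. Our construction uses spurious fixed points of the same kind as building blocks, and moves the algorithm through a sequence of ever worse ones.

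Our upper bound starts from the one-step inequality of Liu and Barber, also used by Yang and Sun. They bound its nonconvex term by a worst-case constant. We let the bound depend on the signal and the current error, in the spirit of the local concavity of Barber and Ha (2018). The new step shows that no signal can be unfavorable over too wide a range of error scales.

Zhou and Lin (2026) study the difficulty that missing coordinates have in entering the support under decaying step sizes. Forgetting is also studied in continual learning, where tasks are fitted one after another (Evron et al., 2022; Schliserman et al., 2026). In our setting, all past data are fitted in every round.

### 1.2 Notation

We write $\Upsilon$ for cardinality or rank, and $\mathcal C_s=\{\Theta:\Upsilon(\Theta)\le s\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. The singular values of a vector are the magnitudes of its entries. We put $x_+=\max\{x,0\}$. For a coordinate set $S$, the vector $\Theta_S$ agrees with $\Theta$ on $S$ and vanishes elsewhere.

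## 2 Why Online Hard Thresholding Can Forget

### 2.1 Problem Setup

The data satisfy $Y_i=\langle X_i,\Theta^*\rangle+\epsilon_i$ with $\Upsilon(\Theta^*)\le s^*$. The first $t_0$ observations form an initial batch, and

$$
\mathcal L_t(\Theta)=\frac1{2(t_0+t)}\sum_{i\le t_0+t}\big(Y_i-\langle X_i,\Theta\rangle\big)^2 .
$$

We run (1) from $\Theta_{1,0}=\Theta_0\in\mathcal C_s$, where $s\ge s^*$ is at most the largest possible cardinality or rank. The following is the curvature assumption of Yang and Sun.

**Assumption 2.1.** For all $t\ge1$ and $\Theta,\Theta'\in\mathcal C_s$,

$$
\tfrac\alpha2\|\Theta'-\Theta\|^2\le \mathcal L_t(\Theta')-\mathcal L_t(\Theta)-\langle\nabla\mathcal L_t(\Theta),\Theta'-\Theta\rangle\le\tfrac L2\|\Theta'-\Theta\|^2 .
$$

Throughout, $\kappa=L/\alpha>1$ and $0<\eta\le1/L$. We set

$$
\beta=\eta\alpha\le 1/\kappa,\qquad n=s-s^*,\qquad
\nu=\sup_{t\ge1}\ \sup_{\Upsilon(V)\le s+s^*,\ \|V\|\le1}\langle\nabla\mathcal L_t(\Theta^*),V\rangle .
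$$

The noise level $\nu$ vanishes for noiseless labels.

### 2.2 Why Descent Does Not Protect a Warm Start

We first give the intuition; the proofs do not rely on it. Suppose that $m$ true coefficients of size $h$ are missing, and $J$ spurious coordinates of size $\tau$ stand in for them. We call these coordinates *decoys*.

If $J\tau^2\lesssim mh^2$, a correlated design can keep the gradient on the missing coordinates as small as $O(\alpha h)$. They cannot re-enter if $\beta h\lesssim\tau$. Both conditions can be met once $m\gtrsim\beta^2J$.

Now let the design drift. The drift raises the loss at the current iterate, which the descent lemma does not control. It can pull the estimate of the next true coefficient down to the threshold and exchange it for a new decoy. The missing part of the signal is then larger, and the process can repeat.

Doubling the error uses up about $\beta^2J$ true coefficients, while $J$ runs from $s-s^*$ to $s$. We thus expect about $\beta^{-2}\log\{s/(s-s^*)\}$ doublings.

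## 3 Global Stability Analysis

This section treats vectors and matrices together and assumes $s>s^*$. Let $\sigma_1\ge\dots\ge\sigma_s$ be the leading singular values of $\Theta^*$, of which at least $n$ vanish. For $b\in(0,1)$ and $y\ge0$, define

$$
F_b(y)=\sum_{i\le s}(y\sigma_i-b\sigma_i^2)_+,\qquad G(y)=\sum_{i\le s}(y-\sigma_i)_+^2 .
$$

The function $G(y)$ bounds from below the squared error of holding $s$ components of size at least $y$.

**Lemma 3.1 (One Step).** Suppose Assumption 2.1 holds. For $\Theta\in\mathcal C_s$, let $Z=\Theta-\eta\nabla\mathcal L_t(\Theta)$ and $\Theta^+=\Pi_s(Z)$. Put $r=\|\Theta-\Theta^*\|$, $r_+=\|\Theta^+-\Theta^*\|$ and $T=\langle Z-\Theta^+,\Theta^*\rangle$. Then

$$
(1+\beta)r_+^2\le(1-\beta)r^2+2T+2\eta\nu r_+,\qquad 2T\le r_+^2 . \tag{3}
$$

Moreover, if $\tau$ is the $s$-th singular value of $Z$, there are weights $w_i\in[0,1]$ with

$$
T\le\tau\sum_iw_i\sigma_i,\qquad r_+^2\ge G(\tau)+\sum_iw_i\sigma_i^2 . \tag{4}
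$$

The next lemma shows that the error can cross a level only if the signal has enough components at a corresponding scale.

**Lemma 3.2 (Crossing).** In Lemma 3.1, suppose that $r\le\rho<r_+$ for some $\rho>0$, and that $(1+b)r_+^2\le(1-b)r^2+2T$. If $y>0$ solves $yG'(y)=\rho^2$, then $F_b(y)\ge bG(y)$.

A signal with $s^*$ components cannot meet this requirement over a long range.

**Lemma 3.3 (Range of Scales).** Let $\vartheta>0$ solve $\vartheta b^{-\vartheta}=2b^2$. If $F_b\ge bG$ on $[y_0,y_1)$ with $y_0>0$, then $(y_1/y_0)^\vartheta\le s/(s-s^*)$.

Together, these lemmas give the upper bound.

**Theorem 3.4.** Suppose Assumption 2.1 holds and $s>s^*$. Let $\Gamma_+(b)=b^{-2}+3\log(1/b)+1$. For every $K\ge1$ and $\varepsilon\in(0,1)$, all iterates of OHT satisfy

$$
\|\Theta_{t,k}-\Theta^*\|^2\le\Big(\frac s{s-s^*}\Big)^{\Gamma_+((1-\varepsilon)\beta)}\max\Big\{\|\Theta_0-\Theta^*\|^2,\ \frac{4\nu^2}{\varepsilon^2\alpha^2}\Big\}.
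$$

If $\nu=0$, the exponent can be taken to be $\Gamma_+(\beta)$.

The bound does not depend on the horizon, the dimension or the signal strength. In particular, any fixed ratio $s/s^*>1$ gives stability with a constant independent of $s^*$.

## 4 Matching Lower Bounds

Fix $\varepsilon\in(0,1)$, write $\omega=\kappa^{-1/2}$, and define

$$
D=\frac{(1-\omega)^2}{1+\omega},\qquad \Gamma=\frac{(1-\varepsilon)D}{\beta^2},\qquad \zeta=\frac{\varepsilon D}8,
$$

$$
\bar n=\max\Big\{s-s^*,\ \Big(\frac{80\kappa}\zeta\Big)^2\Gamma\Big\},\qquad R=\frac{\zeta^2}5\Big(\frac s{\bar n}\Big)^\Gamma .
$$

The number $R$ will be the amplification factor. The case $s=s^*$ is allowed.

**Condition 4.1.** $\Gamma\ge\sqrt\kappa$ and $R\ge1$.

The first inequality holds for every $\eta\le1/L$ if $\kappa\ge4$ and $\varepsilon\le1/4$. It holds for every $\kappa>1$ if $\eta$ is small enough.

### 4.1 Online Sparse Linear Regression

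In the construction we rescale the data so that $\alpha=1$, $L=\kappa$ and $\eta=\beta$. Let $\mathcal H$ be the set of symmetric matrices $H$ with $I\prec H\prec\kappa I$. We first describe the states in which the algorithm rests.

**Definition 4.2.** Let $|S|=s$. A pair $(H,\Phi)$ is a *trap on $S$* if $H\in\mathcal H$, the vector $\Phi$ is supported on $S$, and $g=H(\Phi-\Theta^*)$ satisfies

$$
g_S=0,\qquad \beta\|g\|_\infty<\min_{i\in S}\Phi_i .
$$

An empirical Hessian changes slowly and is never exactly equal to a prescribed matrix. We therefore need a robust notion of moving between traps.

**Definition 4.3.** Let $H:[0,1]\to\mathcal H$ be continuous. A *$\delta$-run* along $H$ is a sequence $\Theta^0,\dots,\Theta^N\in\mathcal C_s$ with

$$
\Theta^{k+1}=\Pi_s\big(\Theta^k-\beta H(u_k)(\Theta^k-\Theta^*)+\xi^k\big),\qquad\|\xi^k\|\le\delta\,(1+\|\Theta^k-\Theta^*\|),
$$

where $0,u_0,\dots,u_{N-1},1$ is nondecreasing with gaps at most $\delta$. The path *carries $\Phi$ to $\Phi'$* if, for every $r>0$, there is $\delta>0$ such that every $\delta$-run starting within $\delta$ of $\Phi$ ends within $r$ of $\Phi'$. If the path also runs from $H$ to $H'$, we write $(H,\Phi)\leadsto(H',\Phi')$.

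The relation $\leadsto$ is transitive, because a $\delta$-run along two concatenated paths splits into two $2\delta$-runs.

**Lemma 4.4 (Moving Within a Support).** If $S$ does not contain the support of $\Theta^*$, then any two traps on $S$ satisfy $(H,\Phi)\leadsto(H',\Phi')$.

We now specify the signal. The space $\mathbb R^{s+s^*}$ has signal coordinates $\mathsf a_{n+1},\dots,\mathsf a_s$ and decoy coordinates $\mathsf d_1,\dots,\mathsf d_s$, which we identify with unit vectors. Put

$$
p=\frac{\Gamma-1}2,\qquad \lambda=\sqrt{1+\varepsilon/2},\qquad J_0=\lceil\bar n\,\zeta^{-2/\Gamma}\rceil ,
$$

and define

$$
\Theta^*=\sum_{n<j\le s}j^p\mathsf a_j,\qquad \Phi^J=\lambda\beta J^p\sum_{j\le J}\mathsf d_j+\sum_{J<j\le s}j^p\mathsf a_j\quad(J_0\le J\le s).
$$

Let $S_J$ be the support of $\Phi^J$. Each increase of $J$ replaces one true feature by a decoy, and $S_s$ contains only decoys.

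**Lemma 4.5 (A Ladder of Traps).** Under Condition 4.1, we have $J_0<s$ and $\|\Phi^{J_0}-\Theta^*\|^2\le\|\Theta^*\|^2/R$. For each $J_0\le J\le s$, there is a trap $(H^J,\Phi^J)$ on $S_J$.

**Lemma 4.6 (Exchanging One Feature).** Under Condition 4.1, we have $(H^J,\Phi^J)\leadsto(H^{J+1},\Phi^{J+1})$ for $J_0\le J<s$.

It remains to generate the resulting path of Hessians from data.

**Theorem 4.7.** Suppose Condition 4.1 holds. Let the noise be i.i.d., centered, of finite variance and independent of the covariates; zero noise is allowed. There exist a nonzero $s^*$-sparse $\Theta^*\in\mathbb R^{s+s^*}$, a start $\Theta_0\in\mathcal C_s$ with

$$
\|\Theta_0-\Theta^*\|^2\le\|\Theta^*\|^2/R,
$$

a batch size $t_0$, and independent covariates $X_i\sim N(0,\Sigma_i)$ with $\alpha I\preceq\Sigma_i\preceq LI$, such that the following hold with probability at least $0.99$.

1. For every $t$, $\alpha I\preceq\nabla^2\mathcal L_t\preceq LI$.
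2. For every $K\ge1$ and all sufficiently large $t$, the supports of $\Theta_t$ and $\Theta^*$ are disjoint. In particular,

$$
\|\Theta_t-\Theta^*\|^2\ge\|\Theta^*\|^2\ge R\,\|\Theta_0-\Theta^*\|^2 .
$$

The covariances are fixed in advance, can drift arbitrarily slowly, and are eventually constant. The loss of the signal is therefore permanent, even after infinitely many further i.i.d. observations.

### 4.2 Online Low-Rank Matrix Sensing

For matrices, we break ties in $\Pi_s$ so that diagonal matrices are mapped to diagonal matrices.

**Theorem 4.8.** Under Condition 4.1, there is a noiseless matrix sensing stream with $d_1=d_2=s+s^*$, satisfying Assumption 2.1, with the following property. The initial squared error is at most $\|\Theta^*\|^2/R$, where $\Theta^*\neq0$, and $\langle\Theta_t,\Theta^*\rangle=0$ for every $K\ge1$ and all sufficiently large $t$.

We can now state (2) precisely. For either problem, let $\mathsf A$ be the supremum of $\|\Theta_t-\Theta^*\|^2/\|\Theta_0-\Theta^*\|^2$ over dimensions, signals, starts $\Theta_0\ne\Theta^*$, rounds $t$, and noiseless streams satisfying Assumption 2.1.

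**Corollary 4.9.** Let $\kappa\to\infty$ with $\eta\le1/L$ and $(s-s^*)\beta^2/\kappa^2\to\infty$. If $\beta^{-2}\log\{s/(s-s^*)\}\to\infty$, then for both problems and every $K\ge1$,

$$
\log\mathsf A=\frac{1+o(1)}{(\eta\alpha)^2}\,\log\frac s{s-s^*}.
$$

For $s\gg s^*$, the right side is asymptotic to $s^*/(s\eta^2\alpha^2)$. This is exactly the ratio that Yang and Sun require to be less than one. When it is large, it equals the logarithm of the worst-case amplification, including the leading constant.

## 5 No Initial Error

The examples above amplify a small error that is present from the start. One may ask:

> *Is the algorithm safe if it is initialized exactly at the truth?*

It is not. A small, temporary bias in the labels can start the same process.

**Proposition 5.1.** Under Condition 4.1, there is a sparse linear regression stream satisfying Assumption 2.1, with only finitely many inexact labels and

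$$
\nu/\alpha\le9\beta^{-2}R^{-1/2}\|\Theta^*\| ,
$$

on which OHT started at $\Theta_0=\Theta^*\ne0$ has support disjoint from that of $\Theta^*$ in all sufficiently late rounds.

Thus the factor multiplying the noise term in Theorem 3.4 is also necessary, with an additional loss of order $\beta^4$.

## 6 Conclusions

We have determined the worst-case error amplification of online hard thresholding below its convergence threshold. Overparametrization by any fixed ratio makes the amplification independent of $s^*$. Keeping it bounded as $\kappa$ grows requires $s\gtrsim\kappa^2s^*$ when $s^*$ is large. The offline bound of $\kappa$ has no polynomial analogue online.

The lower bounds concern OHT rather than all algorithms, and the matrix example uses noiseless labels. Under i.i.d. Gaussian sampling with the final covariance, the event in Theorem 4.7 still has positive probability, since the two laws are mutually absolutely continuous. That probability may be tiny, and we do not claim that forgetting is typical for i.i.d. data. Whether some i.i.d. design makes it typical remains open.

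## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Write $e=\Theta-\Theta^*$, $e^+=\Theta^+-\Theta^*$ and $g=\nabla\mathcal L_t(\Theta)$. Apply smoothness from $\Theta$ to $\Theta^+$, convexity from $\Theta$ to $\Theta^*$, and convexity from $\Theta^*$ to $\Theta^+$. Since $\eta L\le1$,

$$
\beta r_+^2-2\eta\nu r_+\le2\eta\{\mathcal L_t(\Theta^+)-\mathcal L_t(\Theta^*)\}\le2\eta\langle g,e^+\rangle+\|e^+-e\|^2-\beta r^2 .
$$

We have $\eta g=(e-e^+)-(Z-\Theta^+)$ and $\langle Z-\Theta^+,\Theta^+\rangle=0$. Hence the right side equals $(1-\beta)r^2-r_+^2+2T$, which proves the first part of (3). Expanding $\|Z-\Theta^+\|^2\le\|Z-\Theta^*\|^2$ proves the second.

It suffices to prove (4) for matrices, since vectors correspond to diagonal matrices. Let $P$ and $Q$ project onto the $s$ retained left and right singular vectors of $Z$. Write $\Theta^*=\sum_i\sigma_iu_iv_i^\top$, and set

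$$
w_i=\tfrac12\|(I-P)u_i\|^2+\tfrac12\|(I-Q)v_i\|^2 .
$$

The residual $Z-\Theta^+=(I-P)Z(I-Q)$ has spectral norm at most $\tau$. Therefore

$$
T\le\tau\sum_i\sigma_i\|(I-P)u_i\|\,\|(I-Q)v_i\|\le\tau\sum_iw_i\sigma_i .
$$

Next,

$$
r_+^2=\|\Theta^+-P\Theta^*\|^2+\sum_i\sigma_i^2\|(I-P)u_i\|^2 .
$$

Mirsky's inequality states that $\|A-B\|^2\ge\sum_i\{\sigma_i(A)-\sigma_i(B)\}^2$. Since $\sigma_i(\Theta^+)\ge\tau$ and $\sigma_i(P\Theta^*)\le\sigma_i$ for $i\le s$, the first term above is at least $G(\tau)$. Averaging with the corresponding bound for $Q$ proves (4). ∎

### A.2 Proof of Lemma 3.2

The hypotheses give $T>0$, so $\tau>0$. Put $x=\tau/y$. We first show that

$$
2bx\le1+b. \tag{5}
$$

This is clear if $x\le1$. Otherwise, $(\tau-\sigma_i)^2\ge4(\tau-y)(y-\sigma_i)$ whenever $\sigma_i<y$. Summing gives

$$
G(\tau)\ge2(\tau-y)G'(y)=2(x-1)\rho^2 .
$$

On the other hand, $2T\le r_+^2$ implies $G(\tau)\le r_+^2\le(1-b)\rho^2/b$. These two bounds yield (5).

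By (4), (5) and $r_+>\rho$,

$$
2bx\Big\{G(\tau)+\sum_iw_i\sigma_i^2\Big\}+(1+b-2bx)\rho^2\le(1+b)r_+^2\le(1-b)\rho^2+2xy\sum_iw_i\sigma_i .
$$

Rearranging and dividing by $2bx$ gives

$$
G(\tau)+(1/x-1)\rho^2\le\frac1b\sum_iw_i(y\sigma_i-b\sigma_i^2)\le\frac{F_b(y)}b .
$$

Convexity of $G$ gives $G(\tau)\ge G(y)+(x-1)\rho^2$. As $x+1/x\ge2$, the left side is at least $G(y)$. ∎

### A.3 Proof of Lemma 3.3

Let $\phi(x)=(x/b-x^2)_+-(1-x)_+^2$. The hypothesis says that

$$
\sum_{i\le s^*}\phi(\sigma_i/y)\ge n\qquad(y_0\le y<y_1). \tag{6}
$$

The function $\phi$ is concave on $[0,1]$, with $\phi(0)=-1$ and $\phi(1)>0$, and is nonnegative on $[1,\infty)$. Thus it changes sign once, from negative to nonnegative. By the choice of $\vartheta$,

$$
\int_0^\infty\phi(x)x^{\vartheta-1}dx=\frac{b^{-\vartheta-2}-2/\vartheta}{(\vartheta+1)(\vartheta+2)}=0 .
$$

Hence the integral over any interval $[0,z]$ is nonpositive. Substituting $x=\sigma/y$ shows that $\int_{y_0}^\infty\phi(\sigma/y)y^{-\vartheta-1}dy\le0$ for $\sigma>0$, and this is also true for $\sigma=0$. Since $\phi\ge-1$,

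$$
\int_{y_0}^{y_1}\phi(\sigma/y)\,y^{-\vartheta-1}dy\le y_1^{-\vartheta}/\vartheta .
$$

Integrating (6) against $y^{-\vartheta-1}$ now gives $n(y_0^{-\vartheta}-y_1^{-\vartheta})\le s^*y_1^{-\vartheta}$, which is the claim. ∎

### A.4 Proof of Theorem 3.4

Let $b=(1-\varepsilon)\beta$, and take any positive $\rho_0\ge\max\{\|\Theta_0-\Theta^*\|,2\nu/(\varepsilon\alpha)\}$. Suppose some iterate has error $\rho_1>\rho_0$.

For $\rho\in[\rho_0,\rho_1)$, consider the first step after which the error exceeds $\rho$. At this step, $2\eta\nu r_+\le\varepsilon\beta r_+^2$. Hence (3) gives the hypothesis of Lemma 3.2.

The map $y\mapsto yG'(y)$ is continuous and strictly increasing, and satisfies

$$
2ny^2\le yG'(y)\le2sy^2 .
$$

Define $y_j$ by $y_jG'(y_j)=\rho_j^2$ for $j=0,1$. Lemma 3.2 gives $F_b\ge bG$ on $[y_0,y_1)$, so Lemma 3.3 yields

$$
\rho_1^2/\rho_0^2\le(s/n)(y_1/y_0)^2\le(s/n)^{1+2/\vartheta}.
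$$

Finally, $\vartheta\le2b^2$, so $z=\vartheta\log(1/b)\le2b^2\log(1/b)\le1/e$. In this range $e^z\le1+3z/2$, and therefore

$$
2/\vartheta=b^{-2}e^z\le b^{-2}+3\log(1/b).
$$

This proves the bound. If $\nu=0$, let $\varepsilon\to0$. ∎

## Appendix B Proofs for Section 4

We first record the standard description of the gradients that a Hessian in $\mathcal H$ can produce. Put $\mu=(\kappa+1)/2$ and $\varrho=(\kappa-1)/2$, so that $\mathcal H=\{H=H^\top:\|H-\mu I\|_{\rm op}<\varrho\}$.

For $e\ne0$ and any $g$, let $\hat e=e/\|e\|$ and write $(g-\mu e)/\|e\|=c\hat e+z$ with $z\perp e$. Define

$$
H[e,g]=\mu I+c(2\hat e\hat e^\top-I)+z\hat e^\top+\hat ez^\top .
$$

This matrix is continuous in $(e,g)$ and maps $e$ to $g$. It is a multiple of the identity on $\{e,g\}^\perp$, and $\|H[e,g]-\mu I\|_{\rm op}^2=c^2+\|z\|^2$. Since $\mu^2=\varrho^2+\kappa$,

$$
\|H[e,g]-\mu I\|_{\rm op}^2=\frac{\|g-\mu e\|^2}{\|e\|^2}=\varrho^2-\frac{\kappa\,\Psi(e,g)}{\|e\|^2}, \tag{7}
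$$

where

$$
\Psi(e,g)=(1+\omega^2)\langle g,e\rangle-\omega^2\|g\|^2-\|e\|^2 .
$$

Consequently, $g=He$ for some $H\in\mathcal H$ if and only if $\Psi(e,g)>0$. In that case $H[e,g]\in\mathcal H$.

### B.1 Proof of Lemma 4.4

**Step 1: the traps on $S$ are path-connected.** Consider pairs $(\Phi,g)$ with $\Phi$ supported on $S$ and $g_S=0$. The error $e=\Phi-\Theta^*$ is nonzero, and $\langle g,e\rangle=-\langle g,\Theta^*\rangle$ is linear in the pair. Hence the conditions $\Psi(e,g)>0$ and $\beta\|g\|_\infty<\min_S\Phi_i$ define a convex set.

Given two traps, first move the initial Hessian linearly to $H[e,g]$, keeping $(\Phi,g)$ fixed. Then interpolate $(\Phi,g)$ linearly, using the Hessian $H[e,g]$. Finally, move linearly to the second Hessian. This is a continuous path of traps $(H(u),\Phi(u))$.

**Step 2: runs follow this path.** At parameter $u$, the vector to be thresholded is

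$$
\Phi(u)-\beta g(u)+(I-\beta H(u))(\Theta-\Phi(u))+\xi .
$$

The entries of $\Phi(u)-\beta g(u)$ on $S$ exceed the other entries in magnitude. By compactness, the gap is at least some $r_0>0$ for all $u$. Also $\|I-\beta H(u)\|_{\rm op}\le1-\beta$.

Take $r<r_0/2$. If $\|\Theta-\Phi(u)\|\le r$ and $\|\xi\|\le\beta r/2$, thresholding therefore selects $S$, and

$$
\|\Theta^+-\Phi(u)\|\le(1-\beta/2)r .
$$

Choose $\delta\le r/2$ so small that $\|\xi\|\le\beta r/2$ within distance $r$ of the path, and $\|\Phi(u)-\Phi(u')\|\le\beta r/2$ whenever $|u-u'|\le\delta$. By induction, every $\delta$-run starting within $\delta$ of $\Phi(0)$ ends within $r$ of $\Phi(1)$. ∎

### B.2 Proof of Lemma 4.5

Since $\Gamma/\bar n\le\zeta/2\le 1/16$,

$$
4(J_0/s)^\Gamma\le4e^{\Gamma/\bar n}\zeta^{-2}(\bar n/s)^\Gamma\le1/R. \tag{8}
$$

In particular, $J_0<s$. Fix $J_0\le J\le s$. Then $(n/J)^{\Gamma/2}\le\zeta$ and $2\Gamma/J\le\zeta$.

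Put $h=J^p$ and $q=(\omega\Gamma-1)/2$, which is nonnegative by Condition 4.1. Let $M=\{\mathsf a_j:n<j\le J\}$ be the set of missing coordinates, and define

$$
e^J=\Phi^J-\Theta^*,\qquad g^J=-h\sum_{n<j\le J}(j/J)^q\mathsf a_j,\qquad H^J=H[e^J,g^J].
$$

For $a\ge0$, comparison with an integral gives

$$
\frac J{a+1}\big\{1-(n/J)^{a+1}\big\}\le\sum_{n<j\le J}(j/J)^a\le\frac J{a+1}+1 .
$$

We apply this with $a=p+q$, $a=2q$ and $a=2p$. Writing $U=h^2J/\Gamma=J^\Gamma/\Gamma$, we obtain

$$
\frac{\langle g^J,e^J\rangle}U\ge\frac{2(1-\zeta)}{1+\omega},\qquad\frac{\|g^J\|^2}U\le\frac1\omega+\frac\Gamma J,\qquad\frac{\|e^J\|^2}U\le1+\frac\Gamma J+\lambda^2\beta^2\Gamma .
$$

Here $\lambda^2\beta^2\Gamma\le(1-\varepsilon/2)D=D-4\zeta$. The same comparison gives

$$
\tfrac34U\le\|\Theta^*_M\|^2\le\|e^J\|^2\le3U. \tag{9}
$$

Use (9) at $J=J_0$ and at $J=s$, where $\Theta_M^*=\Theta^*$. Together with (8), this proves $\|e^{J_0}\|^2\le\|\Theta^*\|^2/R$.

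Next, $2(1+\omega^2)/(1+\omega)=1+\omega+D\le2$. Therefore

$$
\Psi(e^J,g^J)/U\ge D-2\zeta-(D-4\zeta)-2\Gamma/J\ge\zeta .
$$

By (7) and (9), $\|H^J-\mu I\|_{\rm op}^2\le\varrho^2-\kappa\zeta/3$. Since $2\varrho\le\kappa$, it follows that

$$
\|H^J-\mu I\|_{\rm op}\le\varrho-\zeta/3. \tag{10}
$$

Finally, $g^J$ vanishes on $S_J$ and $\|g^J\|_\infty=h$. We have $1+\zeta<\lambda$ and $(1+\zeta)\beta\le(2-\omega)\omega<1$. Hence

$$
\beta\|g^J\|_\infty<x_0:=(1+\zeta)\beta h<\min\Big\{h,\ \min_{i\in S_J}\Phi^J_i\Big\}. \tag{11}
$$

Thus $(H^J,\Phi^J)$ is a trap. ∎

### B.3 Proof of Lemma 4.6

By Lemma 4.4, it suffices to carry some trap on $S_J$ to some trap on $S_{J+1}$. Keep the notation of Section B.2, and write

$$
\mathsf a=\mathsf a_{J+1},\qquad \mathsf d=\mathsf d_{J+1},\qquad \sigma=(J+1)^p\in[h,2h].
$$

Let $C=S_J\cap S_{J+1}$, which has $s-1$ elements. Let $O$ be the complement of $C\cup\{\mathsf a,\mathsf d\}$.

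**Step 1: the path.** Both $\mathsf a$ and $\mathsf d$ are orthogonal to $e^J$ and $g^J$. They are therefore eigenvectors of $H^J$ with a common eigenvalue $m\in(1,\kappa)$. For $u\in[0,1]$, define

$$
v=\frac{\Theta_M^*}{\|\Theta^*_M\|^2},\qquad w(u)=m(x_0-\sigma)\,\mathsf a+\frac{3ux_0}\beta\,\mathsf d,\qquad H(u)=H^J+w(u)v^\top+vw(u)^\top .
$$

We have $\|w(u)\|\le4\kappa h$, and $\|v\|\le2\sqrt{\Gamma/J}/h$ by (9). As $w(u)\perp v$ and $J\ge\bar n$,

$$
\|H(u)-H^J\|_{\rm op}=\|w(u)\|\,\|v\|\le8\kappa\sqrt{\Gamma/J}\le\zeta/10. \tag{12}
$$

Thus $H(u)\in\mathcal H$ by (10).

**Step 2: the gradient step.** Consider $\Theta=\Phi^J_C+\Delta+x\mathsf a+y\mathsf d$, where $\Delta$ is supported on $C$, $0\le x\le2h$ and $0\le y\le4h$. Its error $e$ satisfies $\langle v,e\rangle=-1$, so

$$
H(u)e=g^J+H^J\Delta+m(x-x_0)\mathsf a+(my-3ux_0/\beta)\mathsf d+\langle w(u),e\rangle v .
$$

The part of $e$ on $\{\mathsf a,\mathsf d\}$ has norm at most $5h$. By (12), the last term above has norm at most $\zeta h/2$. Hence $Z=\Theta-\beta H(u)e$ satisfies

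$$
\begin{aligned}
\|Z_C-\Phi^J_C\|&\le(1-\beta)\|\Delta\|, & Z_{\mathsf a}&=(1-\beta m)x+\beta mx_0,\\
\|Z_O\|_\infty&\le x_0-\zeta\beta h/2+\|\Delta\|,\qquad & Z_{\mathsf d}&=(1-\beta m)y+3ux_0 .
\end{aligned} \tag{13}
$$

Let $y^*(u)=3ux_0/(\beta m)\le4h$, and take $\Delta=0$. By (11) and (13), the choice $(x,y)=(x_0,0)$ is a trap on $S_J$ for $H(0)$. Likewise, $(x,y)=(0,y^*(1))$ is a trap on $S_{J+1}$ for $H(1)$. We show that the path carries the first to the second.

**Step 3: the exchange.** Take any $r>0$ with

$$
6r<\min\Big\{\min_{i\in C}\Phi^J_i-x_0,\ \ \zeta\beta h/2,\ \ (1-\beta m)x_0\Big\}.
$$

Choose $\delta\le r$ so small that $\|\xi\|\le\beta r$ at all the points considered below. We claim that every iterate of a $\delta$-run starting within $\delta$ of the first trap has the form in Step 2, with $\|\Delta\|\le r$, and is of one of two types:

- **Type (i):** $y=0$ and $|x-x_0|\le r$.
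- **Type (ii):** $x=0$, $0\le y\le4h$, and the current parameter satisfies $3ux_0\ge x_0-2r$.

The initial point is $s$-sparse and close to the first trap, so it has support $S_J$ and is of type (i). Let $\tilde Z=Z+\xi$. For either type, (13) gives

$$
\|\tilde Z_C-\Phi_C^J\|\le r,\qquad\min_{i\in C}\tilde Z_i\ge x_0+5r,\qquad\|\tilde Z_O\|_\infty\le x_0-4r .
$$

Also $\tilde Z_{\mathsf d}\le4h$, because $m>1$ and $3x_0+\beta r\le4\beta h$.

For type (i), we have $|\tilde Z_{\mathsf a}-x_0|\le r$ and $|\tilde Z_{\mathsf d}-3ux_0|\le r$. Thresholding keeps $C$ and whichever of $\mathsf a,\mathsf d$ has the larger magnitude. Keeping $\mathsf a$ preserves type (i). Keeping $\mathsf d$ forces $\tilde Z_{\mathsf d}\ge x_0-r$, hence $3ux_0\ge x_0-2r$, and gives type (ii). The latter must happen if $u\ge1/2$.

For type (ii), we have $|\tilde Z_{\mathsf a}|\le x_0-5r$ and $\tilde Z_{\mathsf d}\ge x_0-3r$. Thresholding keeps $C\cup\{\mathsf d\}$. Since $u$ is nondecreasing, type (ii) persists. This proves the claim.

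At least $1/(2\delta)-3$ steps follow the exchange. In each of them,

$$
|y^+-y^*(u)|\le(1-\beta)|y-y^*(u)|+\beta r .
$$

Since $y^*$ is Lipschitz, the final value of $y$ is within $2r$ of $y^*(1)$ for sufficiently small $\delta$. The run thus ends within $3r$ of the second trap, and $r$ was arbitrarily small. ∎

### B.4 Proof of Theorem 4.7

Take $\Theta_0=\Phi^{J_0}$. Lemma 4.5 gives the bound on the initial error. By Lemma 4.6 and transitivity, there is a continuous path $H:[0,1]\to\mathcal H$ that carries $\Theta_0$ to $\Phi^s$.

Fix $r$ smaller than the nonzero entries of $\Phi^s$, and let $\delta$ be given by Definition 4.3. Decrease $\delta$ so that every symmetric matrix within spectral distance $\delta$ of the path lies in $\mathcal H$. For $\gamma>0$, set

$$
u(i)=\min\{1,\gamma(\log(i/t_0))_+\},\qquad\Sigma_i=H(u(i)).
$$

Let $\varpi$ be the modulus of continuity of $H$. For any $a\in(0,1)$, separating the indices $i\le aN$ gives

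$$
\Big\|\frac1N\sum_{i\le N}\Sigma_i-H(u(N))\Big\|_{\rm op}\le a\kappa+\varpi\big(\gamma\log(1/a)\big).
$$

Choose $a$ and then $\gamma$ so that this is at most $\delta/2$. The choice does not depend on $t_0$ or $N$.

For independent centered variables $W_i$ with variances at most $V$, the Hájek–Rényi inequality gives

$$
\mathbb P\Big(\sup_{N\ge t_0}\Big|\frac1N\sum_{i\le N}W_i\Big|\ge z\Big)\le\frac{2V}{z^2t_0}.
$$

Apply it to the finitely many entries of $X_iX_i^\top-\Sigma_i$ and $\epsilon_iX_i$. For sufficiently large $t_0\ge\gamma/\delta$, with probability at least $0.99$, all $N\ge t_0$ satisfy

$$
\Big\|\frac1N\sum_{i\le N}X_iX_i^\top-H(u(N))\Big\|_{\rm op}\le\delta,\qquad\Big\|\frac1N\sum_{i\le N}\epsilon_iX_i\Big\|\le\delta. \tag{14}
$$

On this event, every empirical Hessian lies in $\mathcal H$, which proves the first assertion.

Assign the parameter $u(t_0+t)$ to all $K$ steps of round $t$. Its increments are at most $\gamma/t_0\le\delta$. Once $u(t_0+t)=1$, the trajectory up to round $t$ is a $\delta$-run by (14). Hence $\|\Theta_t-\Phi^s\|\le r$. Being $s$-sparse, $\Theta_t$ has support $S_s$, which contains no signal coordinate.

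Multiplying the covariates by $\sqrt\alpha$ restores the original scale. ∎

### B.5 Proof of Theorem 4.8

Place the vectors $\Theta^*$ and $\Theta_0$ on the diagonal. Let $x_i$ be the covariates of Section B.4. Independently for each $i$, take

$$
X_i=\sqrt2\,\mathrm{diag}(x_i)\qquad\text{or}\qquad X_i=\sqrt{2\mu}\,W_i
$$

with equal probability, where $W_i$ has zero diagonal and independent standard normal entries elsewhere.

Each empirical Hessian splits exactly into a block acting on diagonal entries and a block acting on off-diagonal entries. By the argument for (14), with positive probability these blocks stay within $\delta$ of $H(u(N))$ and $\mu I$, where we also take $\delta<\varrho$. Fix such a realization. It satisfies Assumption 2.1.

With noiseless labels, the gradient at a diagonal matrix is diagonal. All iterates are therefore diagonal, and their diagonals form a $\delta$-run as in Section B.4. The conclusion follows. ∎

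### B.6 Proof of Corollary 4.9

Since $\beta\to0$, we have $\beta^2\Gamma_+(\beta)\to1$, and Theorem 3.4 gives the upper bound.

For the lower bound, fix $\varepsilon\le1/4$. Then $D\to1$ and $\zeta\to\varepsilon/8$, and eventually $\bar n=s-s^*$. Hence

$$
\log R=(1-\varepsilon-o(1))\,\beta^{-2}\log\{s/(s-s^*)\}\to\infty .
$$

Condition 4.1 eventually holds, so Theorems 4.7 and 4.8 give $\mathsf A\ge R$. Let $\varepsilon\to0$. ∎

## Appendix C Proof of Proposition 5.1

We allow a continuous offset $f(u)$, so that the gradient along a path is $H(u)(\Theta-\Theta^*)-f(u)$. Definitions 4.2 and 4.3 extend to this gradient, and Step 2 of Section B.1 applies unchanged. Let $J=J_0$, and use the notation of Section B.2. We prepend two paths to the one in Section B.4.

The first path is constant, with $H=\mu I$ and $f=(2h/\beta)\sum_{j\le J}\mathsf d_j$. Consider the unperturbed iteration from $\Theta^*$. At each step, the entries on $S_J$ before thresholding are at least $\min\{2h,(J+1)^p\}>h$, and the others are at most $h$ in magnitude. The iterates therefore have support $S_J$ and converge to

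$$
\tilde\Phi=\frac{2h}{\beta\mu}\sum_{j\le J}\mathsf d_j+\sum_{j>J}j^p\mathsf a_j .
$$

This is a trap with gradient $\tilde g=-\mu\Theta^*_M$. The thresholding gap is uniform, and each step contracts differences by $1-\beta\mu$. So a $\delta$-run starting within $\delta$ of $\Theta^*$ stays within $O(\delta)$ of this trajectory. As it has at least $1/\delta-1$ steps, the path carries $\Theta^*$ to $\tilde\Phi$.

For the second path, interpolate $(H,\Phi,g)$ linearly from $(\mu I,\tilde\Phi,\tilde g)$ to $(H^J,\Phi^J,g^J)$, and put $f=H(\Phi-\Theta^*)-g$. Every point of this path is a trap on $S_J$, and $f=0$ at its end. It therefore carries $\tilde\Phi$ to $\Phi^J$. From there we continue with $f=0$.

Comparing coordinates gives $\|\tilde\Phi-\Theta^*\|\le2\|e^J\|/(\beta^2\mu)$. At both ends of the second path, $\|g\|\le\kappa\|\Phi-\Theta^*\|$. Thus, throughout,

$$
\|f\|\le\frac{4\kappa}{\beta^2\mu}\|e^J\|\le8\beta^{-2}R^{-1/2}\|\Theta^*\| .
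$$

Generate the covariates from the combined path as in Section B.4, and set

$$
\epsilon_i=\langle X_i,\Sigma_i^{-1}f(u(i))\rangle .
$$

Only finitely many of these errors are nonzero, and $\mathbb E[\epsilon_iX_i]=f(u(i))$. The argument of Section B.4 gives (14), with the second average now within $\delta$ of $f(u(N))$. For sufficiently small $\delta$, any realization in this event has the stated bound on $\nu$. Its trajectory is a $\delta$-run ending near $\Phi^s$ in every sufficiently late round, so the support is eventually $S_s$. ∎
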